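# Effective sample size in tensor graphical models with one ill-conditioned way: lower bounds from graph rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tensor normal graphical model with $N$ observations and bounded eigenvalues, the effective sample size for one precision matrix is $N$ times the product of the other dimensions. We study this principle when the eigenvalue condition is dropped for one way, which has $q$ levels and a known graph $G$, and is kept for the others. Let $n$ be the number of scalar observations at each level of that way. We prove a minimax lower bound, valid for every $G$, in which $q$ is replaced by a graph parameter defined through semidefinite stresses and bootstrap percolation. In particular, the way counts as $O(nq/d)$ levels if $G$ has minimum degree $d$, and as at most $n$ levels if $G$ is $n(n-1)$-connected. For decomposable graphs with $q\ge n\ge 6$, in a standard sparsity range, the bound is attained with six times as many observations. When the other dimensions are fixed, we determine for every sequence of graphs exactly which rates are attainable from a bounded number of tensors. The usual rate is among them if and only if a positive fraction of the vertices have bounded degree.

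*AMS subject classifications:* 62H22, 62C20, 52C25

*Keywords:* Bootstrap percolation; Gaussian graphical model; Global rigidity; Minimax lower bound; Tensor normal distribution

## 1. Introduction

Multi-way experiments often have few replicates and one very long way, such as genes or spatial locations. A separable covariance model lets the levels of the long way act as further replicates for the short ways. He et al. [11] made this precise for $N$ normal tensors of size $m_1\times\cdots\times m_K$. With $m=\prod_k m_k$, and $s_k$ non-zero off-diagonal entries in the $k$-th precision matrix, their squared Frobenius rate is

$$\frac{(m_k+s_k)\log m_k}{Nm/m_k}.\tag{1}$$

They interpret $Nm/m_k$ as an effective sample size. Lyu et al. [13] analyzed an alternating algorithm with this rate, and Zhou [19] treated a single matrix observation. These rates are obtained with bounded eigenvalues in every way. The condition excludes strong dependence along the long way, including that of a random walk.

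Franks et al. [7] studied unstructured factors without eigenvalue conditions. He and Cheng [10] continued this work for tensors, with lower bounds that fix the other factors at the identity. The closest result to ours is the lower bound of [7, Section 6.2] for $K=2$. It shows that an unrestricted first way counts as at most $n=Nm_2$ levels, however large $m_1$ is. The proof takes the nuisance covariance close to a random low-rank projection. It concerns the complete graph, and does not say which conditional independence structures restore (1).

In this paper, we consider an arbitrary known graph $G$ on the first way, for any $K$. We prove a lower bound for every $G$ and give an estimator whose accuracy depends on the number of small separators of $G$. The two bounds match for decomposable graphs, after a constant change in $N$. For general graphs they match up to polynomial changes in $n=Nm/m_1$. When the other dimensions are fixed, this characterizes the rates attainable from a bounded number of tensors. In that setting, small separators are the only source of the gain from a long way.

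Graph rigidity has been used to decide when a maximum likelihood estimate exists [3,4,8]. Here it is used to bound the risk of all estimators. We keep the idea of a nearly singular nuisance factor from [7] and add two steps. First, the zeros of the precision matrix may confine the limiting data to a proper submanifold, and we bound the information in the remaining noise by its codimension. Second, we construct suitable singular precision matrices for any graph by gluing the orthogonal representations of Lovász et al. [12] along separators.

Section 2 states the model, and Section 3 defines the graph parameters. Section 4 describes the estimator. The main results are in Section 5, followed by examples in Section 6 and a discussion in Section 7. The Appendix contains the proofs.

## 2. Tensor normal model with a known graph

Let $K\ge2$ and $m_l\ge2$ for all $l$. We observe independent tensors $\mathbf Y_1,\dots,\mathbf Y_N$ with

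$$\mathrm{vec}(\mathbf Y_i)\sim \mathrm N(0,\Sigma_K\otimes\cdots\otimes\Sigma_1),\qquad \Omega_l=\Sigma_l^{-1}.$$

Write $q=m_1$ and $n=Nm/m_1$. Placing the 1-mode unfoldings side by side gives a $q\times n$ matrix $X$ with

$$\mathrm{vec}(X)\sim\mathrm N(0,\Gamma\otimes\Sigma_1),\qquad \Gamma=I_N\otimes\Sigma_K\otimes\cdots\otimes\Sigma_2 .$$

The submatrix of rows in a set $S$ is denoted by $X_S$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$.

Let $G$ be a known graph on $V=\{1,\dots,q\}$. Let $\mathcal L(G)$ be the space of symmetric matrices that vanish at all pairs of distinct non-adjacent vertices. Fix a target way $k\ge2$, a constant $\tau\ge2$ and a sparsity level $2\le s_k\le m_k(m_k-1)$. The parameter space $\mathcal P(G)$ is defined by three conditions.

1. $\Omega_1$ is any positive definite matrix in $\mathcal L(G)$.
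2. For $l\ge2$, the eigenvalues of $\Omega_l$ lie in $[1/\tau,\tau]$, and $\mathrm{tr}\,\Omega_l=m_l$.
3. $\Omega_k$ has at most $s_k$ non-zero off-diagonal entries.

The trace condition identifies the factors. Our lower bounds use matrices $\Omega_2,\dots,\Omega_K$ with unit diagonal, so they also hold under the convention $\Omega_l(1,1)=1$ of [11].

A set of $t$ levels of the first way contains

$$N_k(t)=tn/m_k$$

fibres of way $k$. The effective sample size in (1) is $N_k(q)$. We ask what should replace $q$ over $\mathcal P(G)$.

## 3. Graph parameters

We call a positive semidefinite matrix in $\mathcal L(G)$ a *stress*. Let $\kappa_n(G)$ be the smallest $\kappa$ for which

$$\{X\in\mathbb R^{q\times n}: AX=0\text{ for some stress }A\text{ of nullity at most }\kappa\}$$

has positive Lebesgue measure. Taking $A=0$ gives $\kappa_n(G)\le q$. By [3], strict inequality holds exactly when $n$ is below the maximum likelihood threshold of $G$.

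Given an ordering of $V$, call a vertex a *seed* if it has fewer than $t$ earlier neighbours. Let $\mu_t(G)$ be the least number of seeds over all orderings. This is the size of a smallest contagious set in $t$-neighbour bootstrap percolation. For integer $t$, a random ordering gives the known bound [1]

$$\mu_t(G)\le\sum_{v\in V}\min\Big\{1,\frac{t}{\deg(v)+1}\Big\}.\tag{2}$$

A sequence $(v_1,S_1),(v_2,S_2),\dots$ of vertices and vertex sets is *$t$-separated* if $|S_j|<t$, $v_j\notin S_j$, and every path from $v_j$ to $\bigcup_{i<j}(S_i\cup\{v_i\})$ meets $S_j$. Paths of length zero are included. Let $\rho_t(G)$ be the greatest length of such a sequence.

Taking $S_j=\{v_1,\dots,v_{j-1}\}$ shows that $\rho_t(G)\ge\min(q,t)$. We also use the following fact.

**(S)** If $J$ disjoint non-empty vertex sets have no edges between them, and each has fewer than $t$ outside neighbours, then $\rho_t(G)\ge J$.

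Indeed, take $v_j$ in the $j$-th set and let $S_j$ consist of that set's outside neighbours.

Finally, a graph is *globally rigid in $\mathbb R^d$* if the edge lengths of a generic placement of its vertices in $\mathbb R^d$ determine the placement up to congruence. We use three known results, stated for a graph $H$ on $p$ vertices.

**(R1)** [12] If $H$ is $h$-connected, its vertices can be assigned vectors in $\mathbb R^{p-h}$ so that non-adjacent vertices receive orthogonal vectors and any $p-h$ of the vectors are linearly independent.

**(R2)** [18, Theorem 1.2] If $H$ is $d(d+1)$-connected, it is globally rigid in $\mathbb R^d$.

**(R3)** [6, Theorem 2.10] If $H$ is globally rigid in $\mathbb R^d$ and $p\ge d+2$, then for all $P$ in a non-empty open subset of $\mathbb R^{p\times d}$, the matrix $[\mathbf 1,P]$ is annihilated by a stress of nullity $d+1$.

## 4. Estimation

Suppose that $N\ge3$, and put $r=\lfloor N/3\rfloor m/m_1$, so that $r\ge n/5$. Three disjoint groups of $\lfloor N/3\rfloor$ tensors give independent $q\times r$ matrices $X^{(0)},X^{(1)},X^{(2)}$. Index their columns by pairs $(a,\iota)$, where $a$ is the level of way $k$. For an $r\times r$ matrix $M$, define the $m_k\times m_k$ matrix

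$$\mathcal T(M)(a,a')=\frac{m_k}{r}\sum_\iota M\big((a,\iota),(a',\iota)\big).$$

**Algorithm 1.**

1. Choose an $(r/2)$-separated sequence of length $\rho=\rho_{r/2}(G)$. Put $x_j^{(i)}=(X^{(i)}_{v_j})^T$ and $F_j^{(i)}=(X^{(i)}_{S_j})^T$.
2. For $i=1,2$, regress $x_j^{(i)}$ on $F_j^{(i)}$ by least squares. Let $\hat\beta_j^{(i)}$ be the coefficient vector and $\hat\sigma_j^{(i)}$ the residual norm divided by $\sqrt r$.
3. Compute $e_j^{(i)}=(x_j^{(0)}-F_j^{(0)}\hat\beta_j^{(i)})/\hat\sigma_j^{(i)}$ and $T_j=\mathcal T(e_j^{(1)}e_j^{(2)T})$.
4. Form $L=\lceil\log m_k\rceil$ consecutive batches of $J=\lfloor\rho/L\rfloor$ indices. In each batch, sum the $T_j$ and rescale the sum to trace $m_k$. Let $\widehat S$ be the entrywise median of the results.
5. Let $\widehat\Omega_k$ minimize $\|\widehat S-m_k\Omega^{-1}/\mathrm{tr}(\Omega^{-1})\|_{\max}$ over the matrices allowed for way $k$.

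Steps 2 and 3 use double cross-fitting, as in [16], and Step 4 is the usual median-of-means device. Two independent regressions are used because squared regression errors can accumulate when many separators share vertices. We make no claim of computational efficiency for Steps 1 and 5.

## 5. Main results

The lower bound holds for every graph and every $N\ge1$. Define

$$\phi_n(G)=\min\{\kappa_n(G),\,5\mu_{12n}(G)\}.$$

**Theorem 1** (*Lower Bound*)**.** *There is an absolute constant $c>0$ such that every estimator satisfies*

$$\sup_{\mathcal P(G)}\Pr\left[\|\widehat\Omega_k-\Omega_k\|_F^2\ge c\min\Big\{1,\frac{s_k\log(em_k^2/s_k)}{N_k(\phi_n(G))}\Big\}\right]\ge\frac17 .$$

*Moreover, every procedure for selecting the graph of way $k$ has worst-case error probability at least $1/7$. This holds even if that graph is known to be empty or to have a single edge with absolute partial correlation*

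$$\tfrac12\min\Big\{1,\sqrt{\log m_k/N_k(\phi_n(G))}\Big\}.$$

*Both statements remain true if all $\Omega_l$ with $l\ne1,k$ are known.*

By (2), minimum degree $d$ implies $\phi_n(G)\le60nq/(d+1)$. More generally, $\phi_n(G)$ can be of order $q$ only if a positive fraction of the vertices have degree $O(n)$.

The next theorem relates the lower bound to separators.

**Theorem 2** (*Stresses and Separators*)**.** *Let $n\ge2$.*

(i) *For every graph, $\kappa_n(G)\le520\,n^6\rho_{64n^4}(G)$.*

(ii) *If $q>n$ and $G$ is globally rigid in $\mathbb R^{n-1}$, then $\kappa_n(G)\le n$. This includes every $n(n-1)$-connected graph.*

(iii) *Let $G$ be decomposable, ordered so that the earlier neighbours of each vertex form a clique. Let $\chi_n$ be the number of vertices with fewer than $n$ earlier neighbours. Then $\kappa_n(G)\le\chi_n\le\rho_n(G)$.*

In the other direction, each term of a separated sequence contributes as much as an independent level, up to a constant.

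**Theorem 3** (*Rate of Convergence*)**.** *Assume $N\ge3$, $r\ge12$ and $q\ge\log m_k$. For each $\delta\in(0,1)$ there is a constant $C=C(\delta,\tau,K)$ such that, throughout $\mathcal P(G)$, Algorithm 1 satisfies*

$$\|\widehat\Omega_k-\Omega_k\|_F^2\le C\,\frac{(m_k+s_k)\log m_k}{N_k(\rho_{r/2}(G))}$$

*with probability at least $1-\delta$.*

We obtain two matching statements. The first allows all dimensions to diverge.

**Corollary 1** (*Decomposable Graphs*)**.** *Let $G$ be decomposable, $q\ge n\ge6$ and $m_k\le s_k\le m_k^{3/2}$. Suppose that $R=s_k\log m_k/N_k(\chi_n)\le1$. With $N$ tensors, every estimator has squared error at least $cR$ with worst-case probability at least $1/7$. With $6N$ tensors and fixed $\tau,K$, Algorithm 1 has squared error $O_p(R)$, uniformly over $\mathcal P(G)$.*

The second places no restriction on the graphs.

**Corollary 2** (*Attainable Rates*)**.** *Fix $m_2,\dots,m_K$, $s_k$ and $\tau$. Let $G_q$ be any sequence of graphs on $q\to\infty$ vertices, and let $a_q\to\infty$. Call a property attainable if, for some fixed $N$, some sequence of estimators has it uniformly over $\mathcal P(G_q)$.*

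(i) *The rate $\|\widehat\Omega_k-\Omega_k\|_F^2=O_p(1/a_q)$ is attainable if and only if $\liminf\rho_t(G_q)/a_q>0$ for some fixed $t$.*

(ii) *Consistency is attainable if and only if $\rho_t(G_q)\to\infty$ for some fixed $t$.*

(iii) *The rate $O_p(1/q)$ in (1) is attainable if and only if, for some fixed $d$, the fraction of vertices of degree at most $d$ has a positive lower limit.*

## 6. Examples

Let $N\ge3$ and $q\ge n\ge60$. Table 1 lists the number of levels guaranteed by Theorem 3 and the number allowed by Theorem 1. Multiplying by $n/m_k$ gives the corresponding effective sample sizes. In all rows but the first, the two numbers agree up to an absolute constant at the same $N$.

**Table 1.** Effective number of levels of the first way.

| Graph | $\rho_{r/2}(G)$ is at least | $\phi_n(G)$ is at most |
|---|---|---|
| Maximum degree $d<n/10$ | $q/(d+1)$ | $q$ |
| Decomposable, cliques of size at most $n/10$ | $q$ | $q$ |
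| Disjoint cliques of size $d+1\ge n$ | $nq/\{10(d+1)\}$ | $nq/(d+1)$ |
| Contains all edges $ij$ with $\lvert i-j\rvert\le n$ | $n/10$ | $n$ |
| Complete bipartite, both sides at least $12n$ | $n/10$ | $60n$ |
| $n(n-1)$-connected | $n/10$ | $n$ |

The third row shows that the bound in terms of minimum degree is sharp. Degrees alone do not determine the answer, however. For even $d\ge2n$, disjoint cliques of size $d+1$ and the $(d/2)$-th power of a cycle are both $d$-regular. The first graph counts as order $nq/d$ levels and the second as order $n$ levels.

Existence of the nuisance maximum likelihood estimate does not determine the answer either. The complete bipartite graph with $p$ vertices on each side has maximum likelihood threshold of order $\sqrt p$ [4]. Take $n$ large and $p$ a small constant times $n^2$. When the other factors are known, the estimate of $\Omega_1$ then exists almost surely. Nevertheless, only $O(\sqrt q)$ of the $q=2p$ levels count towards estimating $\Omega_k$. Here $\kappa_n(G)=q$, and the conclusion comes from $\mu_{12n}(G)$.

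## 7. Conclusions and discussion

The eigenvalue condition behind (1) cannot in general be replaced by knowledge of the graph. Without that condition on the first way, the effective sample size is at most $N_k(\phi_n(G))$. The saturation found in [7] for the complete graph already occurs with fewer than $nq$ edges, and it occurs for every sufficiently connected graph.

The results have three limits. The lower bound uses nuisance matrices of arbitrarily large condition number, so it does not contradict (1) under bounded eigenvalues. The upper bound needs $N\ge3$. For general graphs with diverging $n$, a polynomial gap remains between the bounds. In particular, we do not know whether every graph of maximum degree at most $cn$, for a small constant $c$, counts as order $q$ levels.

## Appendix

### Lemma 1 and its proof

Let $A(\theta)$ be a real-analytic family of stresses of constant nullity $\kappa\ge1$, indexed by an open ball, possibly of dimension zero. Let the columns of $U(\theta)$ be an analytic orthonormal basis of the kernel, and define

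$$\Phi(\theta,Z)=U(\theta)Z,\qquad Z\in\mathbb R^{\kappa\times n}.$$

Draw $\theta$ uniformly and set $\Omega_1=I+\varepsilon^{-2}A(\theta)$, which is positive definite and lies in $\mathcal L(G)$. Let $P_\Gamma^\varepsilon$ be the resulting marginal law of $X$.

**Lemma 1.** *Suppose that $d\Phi$ has rank at least $nq-\nu$ at some point. Then there are laws $Q_\Gamma^\varepsilon$ such that $\|P_\Gamma^\varepsilon-Q_\Gamma^\varepsilon\|_{TV}\to0$ as $\varepsilon\to0$ for each $\Gamma\succ0$, and*

$$\mathrm{KL}(Q_\Gamma^\varepsilon\,\|\,Q_I^\varepsilon)\le(\kappa+\nu/n)\,\|\Gamma^{-1}-I\|_F^2\qquad\text{if }\|\Gamma^{-1}-I\|\le\tfrac12 .$$

**Proof.** Write $y=(\theta,Z)$, and let $T(y)$ be the range of $d\Phi(y)$. We may decrease $\nu$ to the least codimension of $T(y)$. By analyticity, that codimension is attained on an open set of full measure.

We have $\Sigma_1=(1-\varepsilon^2)UU^T+\varepsilon^2\Psi_\varepsilon$, where $\Psi_\varepsilon\to\Psi=(A+UU^T)^{-1}\succ0$. Hence $X$ can be generated as

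$$X=\Phi(y)+\varepsilon\xi,\tag{A.1}$$

where, given $\theta$, the matrices $Z$ and $\xi$ are independent centred Gaussians with covariances $(1-\varepsilon^2)\Gamma\otimes I_\kappa$ and $\Gamma\otimes\Psi_\varepsilon$. By Scheffé's lemma, we may replace these by $\Gamma\otimes I_\kappa$ and $\Gamma\otimes\Psi$ at a total variation cost of $o(1)$.

Let $\Pi(y)$ be the orthogonal projection onto $T(y)^\perp$. Define $Q_\Gamma^\varepsilon$ as the law of

$$X=\Phi(y)+\varepsilon\Pi(y)\xi .\tag{A.2}$$

**Part a.** We compare (A.1) and (A.2). Near a point of maximal rank, the constant rank theorem gives local coordinates $(\psi_1,\psi_2)$ on $\mathbb R^{q\times n}$ such that $\psi_1\circ\Phi$ is a submersion and $\psi_2\circ\Phi=0$. In particular, $d\psi_2$ vanishes on $T(y)$. For both (A.1) and (A.2), it follows that

$$\big(\psi_1(X),\,\psi_2(X)/\varepsilon\big)\longrightarrow\big(\psi_1(\Phi(y)),\,d\psi_2(\Phi(y))\xi\big)$$

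as functions of $(y,\xi)$, locally uniformly together with first derivatives.

The limit is a submersion, so appending suitable coordinates of $(y,\xi)$ makes it a local diffeomorphism. Consider a continuous density with sufficiently small compact support. By the change of variables formula, its images under the two augmented maps converge in $L^1$ to the same limit. The map $X\mapsto(\psi_1(X),\psi_2(X)/\varepsilon)$ is injective on the chart, so the two laws of $X$ differ by $o(1)$ in total variation. Finite linear combinations of such densities are dense in $L^1$. This proves the first assertion.

**Part b.** The matrix (A.2) is a function of $(y,\xi+T(y))$, so it suffices to bound the divergence for this observation. For invertible $g$,

$$T(\theta,Zg)=T(\theta,Z)g.\tag{A.3}$$

Multiplying $Z$ and $\xi$ on the right by $\Gamma^{-1/2}$ is therefore a bijection of the observation space. It changes the pair $(\Gamma,I)$ into $(I,I+D)$, where $D=\Gamma^{-1}-I$.

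For symmetric $M$ with $\|M\|\le1/2$, we have $\mathrm{KL}(\mathrm N(0,I)\,\|\,\mathrm N(0,I+M))\le\|M\|_F^2$. Thus $y$ contributes at most $\kappa\|D\|_F^2$. Given $y$, the remaining observation is equivalent to $P\Psi^{-1/2}\xi$, where $P$ is the orthogonal projection onto $(\Psi^{-1/2}T(y))^\perp$ and has rank $\nu$. Its conditional divergence is at most

$$\|P(D\otimes I_q)P\|_F^2\le\mathrm{tr}\{P(D^2\otimes I_q)\}.$$

Under the first law, $Z$ has the same distribution as $ZO$ for every orthogonal $O$. By (A.3), the expectation of the last trace is unchanged when $D^2$ is replaced by $OD^2O^T$. Averaging over Haar measure shows that this expectation is $\nu\|D\|_F^2/n$. □

### Lemma 2 and its proof

Fix an integer $h\ge2$. We build a binary tree of vertex sets with root $V$. A node $W$ is a leaf if $|W|\le4h$ or the induced graph $G[W]$ is $h$-connected. Otherwise its children are proper subsets $W_1,W_2$ with union $W$, such that $|W_1\cap W_2|<h$ and no edge joins $W_1\setminus W_2$ to $W_2\setminus W_1$.

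The leaves with more than $4h$ vertices are called *pieces*. Let $b$ be the number of pieces, let $u$ be the number of vertices in no piece, and put $w=u+hb$. A vertex is *shared* if it lies in at least two pieces. An edge is *loose* if no piece contains both of its ends.

**Lemma 2.** *There are at most $2hb$ pairs $(v,B)$ in which $v$ is a shared vertex of a piece $B$. There are at most $4hw$ loose edges.*

**Proof.** If $b\ge1$, exactly $b-1$ splits have a piece on both sides. Induction on the tree gives $\sum_B|B|-|\bigcup_BB|\le h(b-1)$. A vertex in $j\ge2$ pieces contributes $j-1\ge j/2$ to the left side. This proves the first claim.

The second count adapts Mader's argument [14]. If $|W|\ge2h$ and no piece lies below $W$, we claim that $G[W]$ has at most $4h(|W|-h)$ edges. At a leaf there are at most $2h|W|$ edges, which suffices. At a split, the larger child has more than $2h$ vertices. If the smaller child has at least $2h$, add the two bounds. Otherwise every vertex outside the larger child has fewer than $2h$ neighbours in $W$, and the bound again follows.

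Consequently, if a child $W_2$ of any node $W$ has no piece below it, then $G[W]$ has at most $4h|W\setminus W_1|$ edges outside $G[W_1]$.

Now let $b(W)\ge1$ pieces lie below $W$. By induction, the number of edges of $G[W]$ in none of these pieces is at most

$$4h\Big\{|W|-\sum_{B\text{ below }W}|B|+h\big(b(W)-1\big)\Big\}.$$

Indeed, this is zero at a piece. The bounds add when both children have pieces, and the preceding paragraph covers the other case. At the root, use $\sum_B|B|\ge q-u$. If $b=0$, the earlier claim gives at most $4hq$ edges, a bound that is trivial for $q<2h$. □

### Lemma 3 and its proof

Call a subspace of $\mathbb R^W$ *$h$-general* if its coordinate projection onto $\mathbb R^T$ is surjective for every $T\subseteq W$ with $|T|\le h$. For an $h$-connected graph $H$ on $p$ vertices, let $\mathcal S_h(H)$ be the set of stresses with nullity $h$ and $h$-general kernel.

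Part (i) below is the known strong Arnold property of these matrices; see [17]. The use of (R1) to produce stresses follows [2,6].

**Lemma 3.** (i) *$\mathcal S_h(H)$ is a non-empty analytic manifold. If the columns of $U$ form a basis of $\ker A$, the tangent space at $A$ is $\{M\in\mathcal L(H):U^TMU=0\}$.*

(ii) *Let $h=n(n-1)$ with $n\ge2$. There is an open set $\mathcal O(H)\subseteq\mathbb R^{p\times n}$ in which every matrix is annihilated by a stress of nullity $n$, and whose closure contains every matrix annihilated by a member of $\mathcal S_h(H)$.*

**Proof.** (i) Write a stress of nullity $h$ as $FF^T$, with $F$ of size $p\times(p-h)$. Its kernel is $h$-general exactly when no non-zero kernel vector has $h$ zero coordinates. This is equivalent to independence of any $p-h$ rows of $F$. Hence $\mathcal S_h(H)$ consists of the Gram matrices of the representations in (R1), and it is non-empty.

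Fix $A\in\mathcal S_h(H)$ and take $U$ orthonormal. The map $M\mapsto U^TMU$ sends $\mathcal L(H)$ onto the symmetric $h\times h$ matrices. To see this, let a symmetric $R$ be orthogonal to its image. Column $v$ of $URU^T$ is then a kernel vector that vanishes at all neighbours of $v$. There are at least $h$ neighbours, so every column is zero and $R=0$.

Complete $U$ to an orthogonal matrix $[U,U_\perp]$. For $M\in\mathcal L(H)$ near $A$, put

$$U(M)=U-U_\perp(U_\perp^TMU_\perp)^{-1}U_\perp^TMU,\qquad \zeta(M)=U^TMU(M).$$

Here $\zeta(M)$ is a Schur complement. Thus $M\succeq0$ if and only if $\zeta(M)\succeq0$, and $\ker M=U(M)\ker\zeta(M)$. The derivative of $\zeta$ at $A$ is $M\mapsto U^TMU$, so $\zeta$ is a submersion there. Locally $\mathcal S_h(H)=\zeta^{-1}(0)$, which proves (i).

(ii) Let $\mathcal V$ be the set of matrices whose columns form a basis of the kernel of some member of $\mathcal S_n(H)$. For an invertible diagonal $\Lambda$, the relation $AX=0$ implies $(\Lambda^{-1}A\Lambda^{-1})\Lambda X=0$. By (R2) and (R3), the matrices $\Lambda[\mathbf 1,P]$ with any $n$ rows independent therefore give a non-empty open subset of $\mathcal V$.

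We use the sequential construction of [12] to parametrize $\mathcal V$. Given $g_1,\dots,g_p\in\mathbb R^{p-n}$, let $f_v$ be the projection of $g_v$ orthogonally to the vectors $f_{v'}$ of the earlier non-neighbours of $v$. There are at most $p-n-1$ of these. The construction is rational on the Zariski open set where any $p-n$ of the resulting vectors are independent, and it fixes every representation of the kind in (R1). The kernel of the Gram matrix has a unique basis with any prescribed invertible top $n\times n$ block.

Thus $\mathcal V$ is the image of a Zariski open subset of a Euclidean space under a rational map. Since $\mathcal V$ has interior, Sard's theorem shows that the derivative is onto somewhere. By rationality, it is onto on a dense set. Hence the interior $\mathcal O(H)$ of $\mathcal V$ is dense in $\mathcal V$.

Finally, let $X=UZ$ be annihilated by $A\in\mathcal S_h(H)$. It suffices to treat generic $Z$, for which any $n$ rows of $X$ are independent. Let $R$ be the orthogonal projection of $\mathbb R^h$ onto the orthogonal complement of the columns of $Z$. Since $\zeta$ is a submersion, there are $A_t\to A$ in $\mathcal L(H)$ with $\zeta(A_t)=tR$ as $t\downarrow0$. Each $A_t$ is a stress of nullity $n$, with kernel basis $U(A_t)Z\to X$. These bases lie in $\mathcal V$ for small $t$. □

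### Lemma 4 and its proof

Return to the tree of Lemma 2. Given a matrix $A_B$ for each piece, put

$$\mathcal N_W=\{x\in\mathbb R^W:A_Bx_B=0\text{ for all pieces }B\text{ below }W\}.$$

**Lemma 4.** *The matrices $A_B\in\mathcal S_h(G[B])$ can be chosen so that every $\mathcal N_W$ is $h$-general. For this choice, $\dim\mathcal N_V=q-\sum_B(|B|-h)\le w$.*

**Proof.** Generality holds at the leaves. Suppose that it holds at and below the children $W_1,W_2$ of $W$, and put $S=W_1\cap W_2$. For $T\subseteq W$ with $|T|\le h$, let $T_1=T\cap W_1$ and $T_2=T\setminus W_1$. For $\alpha,\beta\in\mathbb R^S$, consider the linear map

$$\mathcal N_{W_1}\times\mathcal N_{W_2}\ni(x,z)\longmapsto\big(x_{T_1},\,z_{T_2},\,(\alpha_vx_v-\beta_vz_v)_{v\in S}\big).\tag{A.4}$$

Choose $S_1\subseteq S\setminus T$ as large as possible subject to $|S_1|+|T_1|\le h$, and put $S_2=S\setminus S_1$. Either $S_2=S\cap T$ or $|S_2|=|S|-h+|T_1|$. In both cases $|S_2|\le|T_1|$, so $|S_2|+|T_2|\le h$.

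Set $(\alpha_v,\beta_v)=(1,0)$ on $S_1$ and $(0,1)$ on $S_2$. Then (A.4) reads at most $h$ distinct coordinates of each of $x$ and $z$, so it is onto. It is therefore onto for generic $(\alpha,\beta)$. We fix $(\alpha,\beta)$ with no zero entries such that (A.4) is onto for all $T$ simultaneously.

Let $\Lambda$ be diagonal on $W_2$, with entries $\beta_v/\alpha_v$ on $S$ and $1$ elsewhere. Replace each $A_B$ below $W_2$ by $\Lambda_B^{-1}A_B\Lambda_B^{-1}$. This preserves generality at all nodes below $W_2$ and replaces $\mathcal N_{W_2}$ by $\Lambda\mathcal N_{W_2}$. Setting the last component of (A.4) to zero now shows that $\mathcal N_W$ is $h$-general.

Both children project onto $\mathbb R^S$, so $\dim\mathcal N_W=\dim\mathcal N_{W_1}+\dim\mathcal N_{W_2}-|S|$. Thus codimensions add along the tree, which gives the dimension formula. □

### Proof of Theorem 1

We construct two families for Lemma 1 and then apply a testing inequality.

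**Part a. A family with $\kappa\le\kappa_n(G)$ and $\nu=0$.** The stresses of a given nullity form a semialgebraic set, hence a finite union of analytic manifolds [5]. Cover these manifolds, for nullities $1,\dots,\kappa_n(G)$, by countably many balls on which an analytic orthonormal kernel basis exists. The images of the corresponding maps $\Phi$ cover a set of positive measure. By Sard's theorem, one of the maps has rank $nq$ somewhere.

**Part b. A family with $\kappa+\nu/n\le5\mu_{12n}(G)$.** Apply Lemmas 2–4 with $h=n$, and extend each $A_B$ by zeros. Let the $A_B$ vary in small charts of $\mathcal S_n(G[B])$ around the matrices of Lemma 4, and put $A(\theta)=\sum_BA_B$. At the centre, the kernel is $\mathcal N_V$ and the rank is $\sum_B(|B|-n)$. No larger rank is possible, so the nullity is locally constant and $\kappa\le w$.

Take a generic $X=UZ$ with columns in $\mathcal N_V$. Any $n$ of its rows are independent, so $X_B$ is a basis of $\ker A_B$. We claim that the range of $d\Phi$ contains every $\dot X$ satisfying

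$$A_B\dot X_B\in\{MX_B:M\in\mathcal L(G[B])\}\quad\text{for all pieces }B.\tag{A.5}$$

Indeed, $A_B\dot X_B=-M_BX_B$ implies $X_B^TM_BX_B=0$. By Lemma 3(i), the matrices $M_B$ define a tangent direction $\dot\theta$. Differentiating $A(\theta)\Phi(\theta,Z)=0$ gives $A\,d\Phi(\dot\theta,0)=A\dot X$. Hence $\dot X-d\Phi(\dot\theta,0)$ has columns in $\ker A$, and equals $d\Phi(0,\dot Z)$ for some $\dot Z$.

Fix an ordering with $\mu=\mu_{12n}(G)$ seeds. Let $f_B$ be the number of vertices of $B$ with fewer than $n$ earlier neighbours in $B$. The rows of $MX_B$ at all other vertices can be prescribed freely. To do so, work from the last vertex to the first, and choose the entries of $M$ joining each vertex to its earlier neighbours. The rows of $X$ at those neighbours span $\mathbb R^n$, and the choice does not alter later rows. Thus (A.5) imposes at most $n\sum_Bf_B$ linear conditions, and we may take $\nu=n\sum_Bf_B$.

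Let $z$ count the vertices that lie in exactly one piece and have fewer than $4n$ earlier neighbours in it. The unshared vertices among the first $4n$ of each piece are counted. Lemma 2 therefore gives

$$z\ge4nb-2nb=2nb,\qquad \sum_Bf_B\le z+2nb\le2z .$$

A non-seed counted by $u$ or $z$ is the later end of at least $8n$ loose edges. By Lemma 2,

$$u+z\le\mu+\frac{4nw}{8n}\le\mu+\frac{u+z}{2}.$$

Hence $u+z\le2\mu$, and $\kappa+\nu/n\le u+z/2+2z\le5\mu$.

**Part c. Testing.** Use the better of the two families, and write $N^*=N_k(\phi_n(G))$. Set $\Omega_l=I$ for $l\ne1,k$, and consider

$$\Omega_k=I+aE_i,\qquad i=0,\dots,M,$$

where $E_0=0$ and each $E_i$ is symmetric with zero diagonal. If $\|aE_i\|\le1/2$, the eigenvalue and trace conditions hold. Moreover $\|\Gamma^{-1}-I\|_F^2=(n/m_k)a^2\|E_i\|_F^2$. The laws of Lemma 1 thus satisfy

$$\mathrm{KL}(Q_i^\varepsilon\,\|\,Q_0^\varepsilon)\le N^*a^2\|E_i\|_F^2 .$$

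If these divergences are at most $\frac12\log(M+1)$, Birgé's inequality [15, Corollary 2.18] shows that every test has maximal error probability at least $1/(2e+1)>1/7$. For small $\varepsilon$, the bound $1/7$ holds for the mixtures $P_i^\varepsilon$. It then holds for the supremum over $\Omega_1$ as well.

For selection, let $E_1,\dots,E_M$ be the adjacency matrices of the single edges. Then $\|E_i\|_F^2=2$ and $M+1\ge m_k$, so the stated value of $a$ is admissible.

For estimation, form $\lfloor s_k/2\rfloor$ disjoint groups of positions above the diagonal, of equal and maximal size. Place one entry $\pm1$ in each group. The Gilbert–Varshamov bound gives a family with

$$\|E_i\|_F^2\le s_k,\qquad\|E_i-E_j\|_F^2\ge c_1s_k\ \ (i\ne j),\qquad\log(M+1)\ge c_1s_k\log(em_k^2/s_k).$$

Take $a^2s_k=c_2\min\{1,s_k\log(em_k^2/s_k)/N^*\}$ with $c_2$ a small absolute constant. Rounding an estimator to the nearest hypothesis completes the proof. □

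### Proof of Theorem 2

(i) Apply Lemmas 2–4 with $h=n(n-1)$.

**Part a.** We show that $\kappa_n(G)\le u+nb$. For a node $W$, define the open set

$$\mathcal O_W=\{X\in\mathbb R^{W\times n}:X_B\in\mathcal O(G[B])\text{ for all pieces }B\text{ below }W\}.$$

We claim that its closure contains every $X$ with columns in $\mathcal N_W$. This is Lemma 3(ii) at a piece, and it is trivial at the other leaves.

Consider a split with $S=W_1\cap W_2$, and fix such an $X$. Since $\mathcal N_{W_i}$ projects onto $\mathbb R^S$, there is an affine map $\ell_i$ from $\mathbb R^{S\times n}$ to the matrices with columns in $\mathcal N_{W_i}$ such that

$$\ell_i(R)_S=R,\qquad\ell_i(X_S)=X_{W_i}.$$

For $\eta>0$, put

$$\mathcal R_i=\{X'_S:X'\in\mathcal O_{W_i},\ \|X'-\ell_i(X'_S)\|<\eta\}.$$

This set is open, being a projection of an open set. It is dense by the induction hypothesis, applied to each $\ell_i(R)$. Hence $\mathcal R_1\cap\mathcal R_2$ contains points arbitrarily close to $X_S$. At such a point the two matrices $X'$ agree on $S$, and together they form a member of $\mathcal O_W$. Letting $\eta\to0$ proves the claim.

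In particular, $\mathcal O_V$ is non-empty. For $X\in\mathcal O_V$, add the stresses of nullity $n$ that annihilate the matrices $X_B$. The sum annihilates $X$. Each of its kernel vectors restricts to a kernel vector on every piece, so its nullity is at most $u+nb$.

**Part b.** Write $\rho=\rho_{64n^4}(G)$. Suppose first that $u\ge hb$. There are at most $8hu$ loose edges, so at least $u/2$ of the vertices in no piece have degree at most $32h$. These contain an independent set of size at least $u/(66h)$. By (S), $u+nb\le2u\le132h\rho$.

Suppose next that $u<hb$, so that there are at most $8h^2b$ loose edges. Let $B^\circ$ be the set of unshared vertices of $B$. These sets are disjoint. At least $b/2$ pieces have at most $4h$ shared vertices, and for them $B^\circ$ is non-empty. At most $b/4$ of the sets $B^\circ$ meet more than $64h^2$ loose edges.

Thus at least $b/4$ of the sets $B^\circ$ are non-empty, have at most $4h+64h^2<64n^4$ outside neighbours, and are each adjacent to at most $64h^2$ of the others. A greedy choice and (S) give $\rho\ge b/(260h^2)$. Hence $u+nb\le2hb\le520h^3\rho$, which proves (i).

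(ii) Rescaling the rows in (R3), as in Lemma 3(ii), gives an open set of matrices annihilated by stresses of nullity $n$. The last assertion follows from (R2).

(iii) Let any $n$ rows of $X$ be independent. For each vertex $v$ with at least $n$ earlier neighbours, choose a vector $a_v$, supported on $v$ and those neighbours, with $a_v(v)=1$ and $a_v^TX=0$. These vectors are linearly independent and are supported on cliques. Hence $\sum_va_va_v^T$ is a stress of nullity $\chi_n$ that annihilates $X$.

The earlier neighbours of $v$ separate it from all other earlier vertices. Otherwise, take a shortest path from $v$ to an earlier vertex that avoids them. Its latest vertex is interior and has two non-adjacent earlier neighbours, a contradiction. The vertices counted by $\chi_n$, paired with their sets of earlier neighbours, therefore form an $n$-separated sequence. □

### Proof of Theorem 3

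Constants may depend on $\delta,\tau,K$. Let $\Gamma_0$ be the $r\times r$ column covariance of each $X^{(i)}$. Its eigenvalues are bounded above and away from zero, and $\mathcal T(\Gamma_0)=\gamma\Sigma_k$ for a scalar $\gamma$ with $1/C\le\gamma\le C$.

**Part a. A martingale.** Let $\mathcal F_j$ be generated by the rows in $S_j\cup\bigcup_{l<j}(S_l\cup\{v_l\})$ of all three matrices. These fields increase, and $T_j$ is measurable with respect to the next one. By the global Markov property,

$$x_j^{(i)}=F_j^{(i)}\beta_j+\sigma_j\eta_i,\qquad i=0,1,2,$$

where $\sigma_j>0$, and the vectors $\eta_i\sim\mathrm N(0,\Gamma_0)$ are independent of each other and of $\mathcal F_j$. Suppressing $j$, we obtain for $i=1,2$

$$e^{(i)}=\frac{\eta_0-H_i\eta_i}{\|P_i\eta_i\|/\sqrt r},\qquad H_i=F^{(0)}(F^{(i)T}F^{(i)})^{-1}F^{(i)T}.$$

Here $P_i$ is the residual projection, whose rank exceeds $r/2\ge6$, and $H_i=0$ if $S_j$ is empty. Define

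$$\omega_j=\frac{r}{\|P_1\eta_1\|\,\|P_2\eta_2\|},\qquad\lambda_j=(1+\|H_1\|^2)(1+\|H_2\|^2).$$

Then $R_j=T_j-\omega_j\gamma\Sigma_k$ equals

$$\omega_j\,\mathcal T\big(\eta_0\eta_0^T-\Gamma_0-H_1\eta_1\eta_0^T-\eta_0\eta_2^TH_2^T+H_1\eta_1\eta_2^TH_2^T\big).$$

Integrating over $\eta_0$ removes all terms except the last, which is odd in $\eta_1$. Hence $\mathrm E(R_j\mid\mathcal F_j)=0$.

Let $f$ be either an entry of an $m_k\times m_k$ matrix or its trace divided by $m_k$. Then $f(\mathcal T(xy^T))=x^TEy$ for a matrix $E$ with $\|E\|_F^2\le m_k/r$. Given $\mathcal F_j$, the variable $f(R_j)/\omega_j$ is a centred Gaussian quadratic form, with fourth moment at most $C(\lambda_jm_k/r)^2$. Inverse chi-square moments give $\mathrm E(\omega_j^4\mid\mathcal F_j)\le C$. By the Cauchy–Schwarz inequality,

$$\mathrm E\{f(R_j)^2\mid\mathcal F_j\}\le C\lambda_jm_k/r.\tag{A.6}$$

The matrices $H_i$ are unchanged if all three designs are multiplied on the right by the same invertible matrix. We may therefore take $F^{(i)}=\Gamma_0^{1/2}Z_i$, with independent standard Gaussian matrices $Z_i$ having $r$ rows and fewer than $r/2$ columns. Then $\|H_i\|\le C\|Z_0\|\|Z_i^\dagger\|$. The standard bounds $\mathrm E\|Z_0\|^4\le Cr^2$ and $\mathrm E\|Z_i^\dagger\|^2\le C/r$ (see [9, Section 10]) give $\mathrm E\lambda_j\le C$, whatever $\Sigma_1$ is. Also $\mathrm E\omega_j^{-1}\le C$.

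**Part b. The median.** Since $r\ge m_k$, we have $\rho\ge\min(q,r/2)\ge\log m_k$. Hence $\rho\ge L$ and $J\ge\rho/(2L)$. Put $\epsilon^2=m_k/(rJ)$, so that

$$\epsilon^2\le C\log m_k/N_k(\rho).$$

We may assume that $\epsilon$ is below a small constant. Otherwise the theorem follows from $\|\widehat\Omega_k-\Omega_k\|_F^2\le\tau^2m_k$.

Call a batch *regular* if $\sum(\lambda_j+\omega_j^{-1})\le aJ$, where sums are over the batch. For a large constant $a$, Markov's inequality shows that at least $7L/8$ batches are regular with probability at least $1-\delta/2$.

Call a batch *bad for $f$* if $\sum\lambda_j\le aJ$ and $|\sum f(R_j)|>a'J\epsilon$. The variable $\lambda_j$ is $\mathcal F_j$-measurable, so we may stop the martingale before the sum of the $\lambda_j$ exceeds $aJ$. By (A.6) and Chebyshev's inequality, a batch is bad with conditional probability at most $\pi=Ca/a'^2$, given the preceding batches.

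Successive conditioning and a union bound show that the probability that some $f$ has at least $L/8$ bad batches is at most

$$(m_k^2+1)\,2^L\pi^{L/8}\le2\,(2e^2\pi^{1/8})^L.$$

This is at most $\delta/2$ for a large constant $a'$.

Outside these two exceptional events, each entry has at least $5L/8$ batches that are regular and are bad neither for that entry nor for the trace. In such a batch $\sum\omega_j\ge J/a$. The entry and the normalized trace of $\sum T_j/\sum\omega_j$ are then within $C\epsilon$ of those of $\gamma\Sigma_k$. Taking ratios and medians gives

$$\|\widehat S-m_k\Sigma_k/\mathrm{tr}\,\Sigma_k\|_{\max}\le C\epsilon .$$

**Part c. The precision matrix.** Put $\alpha=\mathrm{tr}(\Omega_k^{-1})/m_k$ and $\hat\alpha=\mathrm{tr}(\widehat\Omega_k^{-1})/m_k$, both of which lie in $[1/\tau,\tau]$. By Step 5, the inverses of $\alpha\Omega_k$ and $\hat\alpha\widehat\Omega_k$ differ by at most $C\epsilon$ in each entry. The matrix $\Delta=\hat\alpha\widehat\Omega_k-\alpha\Omega_k$ has at most $m_k+2s_k$ non-zero entries. Therefore

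$$\tau^{-4}\|\Delta\|_F^2\le\mathrm{tr}\big[\Delta\{(\alpha\Omega_k)^{-1}-(\hat\alpha\widehat\Omega_k)^{-1}\}\big]\le C\epsilon\sqrt{m_k+2s_k}\,\|\Delta\|_F .$$

Both $\widehat\Omega_k$ and $\Omega_k$ have trace $m_k$, so $|\hat\alpha-\alpha|\le\|\Delta\|_F/\sqrt{m_k}$. Hence $\|\widehat\Omega_k-\Omega_k\|_F\le C\|\Delta\|_F$, and the theorem follows. □

### Proofs of Corollaries 1 and 2

For Corollary 1, the lower bound follows from Theorems 1 and 2(iii), because $\log(em_k^2/s_k)\ge\frac12\log m_k$. With $6N$ tensors we have $r=2n$, and Theorem 3 applies with $\rho_n(G)\ge\chi_n$.

For sufficiency in Corollary 2(i) and (ii), choose $N\ge3$ with $r\ge\max(2t,12)$ and apply Theorem 3. For necessity, fix $N$, so that $n$ is fixed. Theorems 1 and 2(i) give squared error at least $c'/\rho_{64n^4}(G_q)$ with worst-case probability at least $1/7$, where $c'>0$ does not depend on $q$. Take $t=64n^4$.

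For (iii), a positive fraction of vertices of degree at most $d$ contains an independent set of size proportional to $q$, so (S) and (i) apply. Conversely, the rate $1/q$ and Theorem 1 force $\mu_{12n}(G_q)\ge c''q$ for some $c''>0$ and all large $q$. By (2),

$$c''q\le\#\{v:\deg(v)\le d\}+12nq/d .$$

Any $d\ge24n/c''$ gives the conclusion. □
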